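# Optimal Validation from Complementary Labels through Probability Estimates, and the Price of Validating with a Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing among trained classifiers with only complementary labels is a basic obstacle in complementary-label learning (CLL). Unbiased risk estimation solves the problem when the transition matrix is known and invertible. We determine what is possible in the remaining cases. For every transition matrix, and more generally for every polyhedral set of instance-dependent labeling mechanisms, we identify the smallest factor $\alpha$ by which the error of the selected classifier can be guaranteed to approximate the best error. A rule based on complementary probability estimates attains exactly this factor with $O(\log N)$ examples for $N$ candidates, at fixed accuracy and for a fixed label model. We then measure the cost of the usual practice of averaging a validation loss. With $K$ classes, the best loss has factor $O(\alpha^2\log K)$, and this order is tight. If the rows of the matrix are $\gamma$-separated but inaccurate, probability estimates tolerate any inaccuracy below $\gamma/2$. The best loss, or equivalently the best linear decoder, tolerates $\Omega(\gamma/\log K)$, and this order is also tight.

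## 1 Introduction

A complementary label names a class that an instance does not belong to [1]. If such labels are the only supervision, they must be used both to train classifiers and to choose among them. Studies of human annotation report biased and noisy labels, and identify validation as a barrier to practical CLL [2]. Bias has also been proposed as a design choice for problems with many classes [3].

Ishida et al. [1,4] introduced an unbiased risk estimator (URE), whose general form inverts the transition matrix $T$. Yu et al. [5] corrected the model's output by $T$, with guarantees for invertible $T$. Lin and Lin [6] avoided inversion by estimating the distribution of the complementary label and decoding to the nearest row of $T$. They also proposed validating with the log loss of this estimate, called SCEL.

The bound in [6] vanishes only in the realizable case, and it gains an additive term when $T$ is inaccurate. That paper leaves open the non-realizable analysis and the sensitivity of different decoders. Behind these questions lies its central proposal. Can probability estimates achieve something that surrogate losses cannot, and how much?

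We answer this question for validation and proper learning. Our contributions are as follows.

1. We find the optimal approximation factor for every polyhedral label model and attain it through probability estimates (Theorem 3). No realizability, invertibility or smoothness is assumed.
2. We show that the worst-case factor of the best validation loss is $\Theta(\alpha^2\log K)$ (Theorem 7).
3. We show that, in the worst case, the best loss or linear decoder tolerates a $\Theta(1/\log K)$ fraction of the inaccuracy that probability estimates tolerate (Theorem 8). The positive half is a geometric theorem valid in every norm.

## 2 Problem Setup

### 2.1 Ordinary-label validation

Let $(x,y)$ have an arbitrary distribution on $\mathcal X\times[K]$, where $K\ge3$, and let $R(h)=\Pr(h(x)\ne y)$. A validation rule receives fixed classifiers $h_1,\dots,h_N$ and $n$ i.i.d. examples, and returns one candidate $\hat h$. Write $R^*=\min_aR(h_a)$. With ordinary labels, minimizing the empirical error gives $R(\hat h)\le R^*+O(\sqrt{\log N/n})$.

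### 2.2 Complementary-label validation

The rule now observes $(x,\bar y)$, where $\bar y\in[M]$. In CLL we have $M=K$, but general $M$ also covers noisy and partial labels. Let $\Delta^M$ be the probability simplex.

A *label model* is a list $\mathcal C=(C_1,\dots,C_K)$ of nonempty polytopes in $\Delta^M$. It requires only that the law of $\bar y$ given $(x,y)$ lie in $C_y$. This law may depend on $x$. Two models are of particular interest.

- *Exact matrix:* $C_y=\{T_y\}$, where $T_y$ is row $y$ of $T$. We denote this model by $T$.
- *Inaccurate matrix:* $C_y=\{c\in\Delta^M:\|c-T_y\|_1\le\epsilon\}$. We denote this model by $(T,\epsilon)$.

We call $T$ *complementary* if it is square with zero diagonal. Let $\gamma(\mathcal C)$ be the least $L_1$ distance between two different sets $C_j,C_k$. For a matrix we write $\gamma=\min_{j\ne k}\|T_j-T_k\|_1$.

A pair $(\eta,p)\in\Delta^K\times\Delta^M$ is *compatible* if $p=\sum_y\eta_yc_y$ for some $c_y\in C_y$. The compatible pairs form the polytope $\operatorname{conv}\{(e_y,c):c\in C_y\}$. Let $\mathcal P$ be its projection onto $p$. The conditional laws $\eta(x)$ of $y$ and $p(x)$ of $\bar y$ are always compatible.

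Since $p(x)$ need not determine $\eta(x)$, we seek guarantees of the form
$$R(\hat h)\le\alpha R^*+o(1).$$

## 3 Proposed Framework

### 3.1 Motivation

URE and SCEL both score a candidate by averaging a loss over examples. Such a score is linear in $p(x)$. The $L_1$ distance used for decoding in [6] is not linear, so it cannot be averaged directly from single labels. We show how to use nonlinear scores without estimating $p(x)$ pointwise. Table 1 summarizes what this gains.

**Table 1.** Comparison of validation rules. The two orders in the second row are tight in the worst case over $T$.

| Rule | Factor for exact $T$ | Tolerated inaccuracy |
|---|---|---|
| URE | $1$, for invertible $T$ only | no better than the best loss |
| Best validation loss | $O(\alpha^2\log K)$ | $\Omega(\gamma/\log K)$ |
| Probability estimates | $\alpha$, optimal | every $\epsilon<\gamma/2$, optimal |

### 3.2 Methodology

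#### Overview

A *confusion cycle* consists of distinct classes $k_1,\dots,k_m$ and distributions $\eta^1,\dots,\eta^m$ that are all compatible with one $p$. Set $k_0=k_m$. Define $\alpha(\mathcal C)$ as the least $\alpha\ge1$ such that every confusion cycle satisfies
$$\sum_{i=1}^m\bigl(1-\eta^i_{k_{i-1}}\bigr)\le\alpha\sum_{i=1}^m\bigl(1-\eta^i_{k_i}\bigr).\tag{1}$$
If there is no such number, set $\alpha(\mathcal C)=\infty$.

Two simpler quantities describe this factor. Let $\theta$ be the minimum of $(1-\eta_j)+(1-\eta'_k)$ over $j\neq k$ and over $\eta,\eta'$ compatible with a common $p$. For a matrix, define
$$\nu=\sup\Bigl\{\frac{\|v\|_1}{\|v\|_1-|v_j|-|v_k|}:\ v\ne0,\ T^\top v=0,\ j\ne k,\ v_j\ge0\ge v_k\Bigr\},$$
with $\nu=1$ if the rows are linearly independent.

**Proposition 1.**

(a) We have $2/\theta-1\le\alpha(\mathcal C)\le2/\theta\le4/\gamma(\mathcal C)$. In particular, $\alpha(\mathcal C)$ is finite exactly when the sets $C_y$ are pairwise disjoint.

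(b) We have $\nu\le\alpha(T)\le\max\{2,\nu\}$, so $\alpha(T)=\nu$ whenever $\nu\ge2$. Moreover, $\alpha(T)=1$ exactly when the rows are linearly independent.

The procedure has two phases. It first produces a probability estimate for each validation instance. It then ranks the candidates by a score of these estimates.

#### Estimation Phase: Probability Estimates

Fix $\alpha,\Lambda\ge1$. Let $\mathcal A_{kj}$ be the set of $\phi\in[-\Lambda,\Lambda]^M$ such that
$$\langle\phi,p\rangle\ge(1-\eta_k)-\alpha(1-\eta_j)\quad\text{for all compatible }(\eta,p).\tag{2}$$
Each such $\phi$ gives an observable upper bound on the cost of predicting $k$, minus $\alpha$ times the cost of predicting $j$. Let $\Gamma_{kj}(p)=\min_{\phi\in\mathcal A_{kj}}\langle\phi,p\rangle$.

Call $(\alpha,\Lambda)$ *admissible* if these sets are nonempty and there are scores $\Psi_k:\mathcal P\to\mathbb R$ satisfying
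$$\Gamma_{kj}(p)\le\Psi_k(p)-\Psi_j(p)\quad\text{for all }k,j,p.\tag{3}$$

**Proposition 2.** Suppose that the sets $C_y$ are pairwise disjoint.

(a) The pair $(\alpha(\mathcal C),\Lambda)$ is admissible for some finite $\Lambda$ depending only on $\mathcal C$.

(b) The pair $(4/\gamma(\mathcal C),6/\gamma(\mathcal C))$ is admissible, with $\Psi_k(p)=\operatorname{dist}_1(p,C_k)/\gamma(\mathcal C)$.

Fix an admissible pair and a failure probability $\delta$. Put $u=\ln(2N^2/\delta)$ and $\kappa=\sqrt{u/n}/(2\Lambda)$. Initialize $S_{ab}=0$ for all $a,b\in[N]$. For $t=1,\dots,n$, perform the following steps.

1. Let $w_{kj}$ be the sum of $e^{\kappa S_{ab}}$ over all pairs with $h_a(x_t)=k$ and $h_b(x_t)=j$.
2. Before reading $\bar y_t$, find a saddle point $(\phi^t,\hat p_t)$ of
$$\min_{\phi\in\prod_{k,j}\mathcal A_{kj}}\ \max_{p\in\mathcal P}\ \sum_{k,j}w_{kj}\langle\phi_{kj},p\rangle.\tag{4}$$
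3. Add $\langle\phi^t_{h_a(x_t),h_b(x_t)},\,e_{\bar y_t}-\hat p_t\rangle$ to each $S_{ab}$.

Problem (4) is a linear program. Its solution $\hat p_t$ is the complementary probability estimate for $x_t$.

#### Validation Phase: Scoring the Candidates

Return a candidate $\hat h$ that minimizes
$$\sum_{t=1}^n\Psi_{h(x_t)}(\hat p_t).$$
Scores satisfying (3) can be computed from $\Gamma(\hat p_t)$ by a longest-path calculation on $K$ vertices.

**Theorem 3 (optimal validation).** Let $\mathcal C$ be any label model.

(a) For every admissible $(\alpha,\Lambda)$, every distribution obeying $\mathcal C$ and every list of $N$ candidates, with probability at least $1-\delta$,
$$R(\hat h)\le\alpha R^*+6\Lambda\sqrt{\frac{\ln(2N^2/\delta)}n}.$$
In particular, this holds with $\alpha=\alpha(\mathcal C)$ whenever that number is finite.

(b) For every $1\le\alpha'<\alpha(\mathcal C)$ there are $c>0$ and at most $K$ candidates with the following property. For every $n$ and every randomized validation rule, some distribution obeying $\mathcal C$ gives $R(\hat h)\ge\alpha'R^*+c$ with probability at least $1/(2K)$. In this distribution, $y$ can be a deterministic function of $x$.

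**Corollary 4.** In the model $(T,\epsilon)$ with $\epsilon<\gamma/2$, the $L_1$ scores give, with probability at least $1-\delta$,
$$R(\hat h)\le\frac{4R^*+36\sqrt{\ln(2N^2/\delta)/n}}{\gamma-2\epsilon}.$$
If $\epsilon\ge\gamma/2$, no rule has a finite factor.

Unlike the bound in [6], Corollary 4 has no additive error floor caused by the inaccuracy. The framework also applies to infinite classes.

**Corollary 5.** Let $\mathcal H$ have Natarajan dimension $d$, and let $(\alpha,\Lambda)$ be admissible. From $2n$ examples one can find $\hat h\in\mathcal H$ such that, with probability at least $1-\delta$,
$$R(\hat h)\le\alpha\inf_{h\in\mathcal H}R(h)+O\Bigl((\alpha+\Lambda)\sqrt{\frac{d\ln(nK)+\ln(1/\delta)}n}\Bigr).$$

### 3.3 The Price of a Validation Loss

A *validation loss* is a list $\ell_1,\dots,\ell_K\in\mathbb R^M$. We give it unlimited data, so it selects a minimizer of $\mathbb E\,\ell_{h(x)}(\bar y)$, with ties broken adversarially. Its *factor* is the supremum of $R(\hat h)/R^*$ over distributions and candidate lists. Let $\lambda(\mathcal C)$ be the infimum of this factor over all losses. The loss may be designed with full knowledge of $\mathcal C$.

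**Proposition 6.** Let $D_{\min}$ and $D_{\max}$ be the extreme values of $\langle\ell_k-\ell_y,c\rangle$ over $k\ne y$ and $c\in C_y$. The factor of $\ell$ is $D_{\max}/D_{\min}$ if $D_{\min}>0$, and is infinite otherwise.

**Theorem 7 (price in approximation).**

(a) Every $T$ with distinct rows satisfies $\lambda(T)\le e^2\alpha(T)^2\ln K$.

(b) For all integers $A,m\ge1$ there is a complementary matrix with $K\le4A2^m$, $\alpha(T)\le4A$ and $\lambda(T)\ge A^2m$. If $A\le2^m$, this gives $\lambda(T)\ge\alpha(T)^2\log_2(K)/64$.

The condition $D_{\min}>0$ says that the *linear decoder* $p\mapsto\arg\min_k\langle\ell_k,p\rangle$ is uniquely correct throughout each $C_y$. The Max decoder of [5,6] is linear. The $L_1$ decoder is correct whenever $\epsilon<\gamma/2$, by the triangle inequality. The next theorem compares it with all linear decoders.

**Theorem 8 (price in robustness).**

(a) For every $T$, if $\epsilon<\gamma/(4+8\ln K)$, then $\lambda(T,\epsilon)<\infty$.

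(b) There is an absolute constant $C$ such that the following holds for infinitely many $K$. Some invertible complementary matrix with positive off-diagonal entries has $\lambda(T,\epsilon)=\infty$ for all $\epsilon\ge C\gamma/\ln K$.

The proof of (a) works in any norm. Thus any $K$ points at mutual distance at least $\gamma$ admit an argmax-linear classifier that is correct within distance $\Omega(\gamma/\log K)$ of each point. The bound depends on neither the dimension nor the diameter.

In (b), each loss fails on a realizable, class-conditional distribution. On the same matrices, Corollary 4 applies up to $\gamma/2$.

### 3.4 Connection to Previous Methods

URE is a validation loss with $D_{\min}=D_{\max}=1$. A surrogate loss on real-valued outputs, including SCEL, becomes a validation loss when candidates are restricted to $K$ outputs of finite loss that decode to different classes. The lower bounds of Section 3.3 therefore apply to it as well.

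Unbiased corrections for general invertible corruption are studied in [7]. The ambiguity-degree bound of [8] is an earlier multiplicative guarantee for one particular loss. Optimistic and partially identified risks appear in [9,10]. The hardness results of [11] for singular noise matrices are computational, whereas our lower bounds are statistical.

Optimal selection factors are classical in density estimation [12]. Our estimation phase uses the ideas of omniprediction [13] and of online multicalibration by exponential weights [14]. Passing from cycles to scores is the argument of Rochet [15]. The constant $\nu$ is a signed version of a null space constant from compressed sensing [16].

Theorem 7 draws on the duality between martingales and uniformly convex norms [17]. The proof of Theorem 8(a) is inspired by the localization of electrical flows [18] and its entropy-based sharpening [19]. Here we need a vector-valued inequality for nonreversible chains, which we prove directly. To our knowledge, Theorems 3, 7 and 8 are new.

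## 4 Examples

**Can the gap be large for a natural matrix?** Place $K\ge6$ classes on a circle at angles $\omega_y=2\pi y/K$, with $K\equiv2\pmod4$. Suppose that annotators prefer to rule out distant classes:
$$T_{yj}=\frac{1-\cos(\omega_y-\omega_j)}K.$$
Appendix A.8 shows that
$$\alpha(T)=1+\frac1{\sin(\pi/K)},\qquad\lambda(T)=\frac1{\sin^2(\pi/K)}.$$
Take $K=10$, and suppose that the best candidate has error at most $5\%$. With enough data, our rule returns error at most $21.2\%$. For every validation loss, there is such a problem on which it returns error $52\%$.

**Can a simple loss be optimal?** Divide the classes into at least two groups of size $s\ge2$. An annotator picks a uniform group, and then a uniform incorrect class within it. The off-diagonal entries are $1/K$ across groups and $s/((s-1)K)$ within a group.

The difference of two group indicators lies in the kernel of $T^\top$, so $\nu\ge s/(s-1)$. The loss $\mathbf 1\{\bar y=h(x)\}$ has factor $s/(s-1)$ by Proposition 6. Since $\nu\le\alpha(T)\le\lambda(T)$, all three equal $s/(s-1)$.

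## 5 Conclusion

Probability estimates attain the best possible validation factor in every polyhedral label model. In the worst case, validation losses pay a square and a logarithm in approximation, and a logarithm in robustness.

These results concern selection and proper learning. A predictor outside the candidate set may achieve a smaller factor. The constant $\Lambda$ needed for the exact factor can also be large for an ill-conditioned model, although Corollary 4 avoids this at the cost of a larger factor.

## References

1. T. Ishida, G. Niu, W. Hu, M. Sugiyama. Learning from complementary labels. NeurIPS, 2017.
2. H.-H. Wang et al. CLImage: Human-annotated datasets for complementary-label learning. arXiv:2305.08295.
3. T.-H. Mai et al. Embracing biased transition matrices for complementary-label learning with many classes. arXiv:2605.15586.
4. T. Ishida, G. Niu, A. K. Menon, M. Sugiyama. Complementary-label learning for arbitrary losses and models. ICML, 2019.
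5. X. Yu, T. Liu, M. Gong, D. Tao. Learning with biased complementary labels. ECCV, 2018.
6. W.-I Lin, H.-T. Lin. Reduction from complementary-label learning to probability estimates. arXiv:2209.09500.
7. B. van Rooyen, R. Williamson. A theory of learning with corrupted labels. JMLR, 2018.
8. T. Cour, B. Sapp, B. Taskar. Learning from partial labels. JMLR, 2011.
9. V. Cabannes, A. Rudi, F. Bach. Structured prediction with partial labelling through the infimum loss. ICML, 2020.
10. F. Maia Polo et al. Weak supervision performance evaluation via partial identification. NeurIPS, 2024.
11. I. Diakonikolas, M. Ma, L. Ren, C. Tzamos. Statistical query hardness of multiclass linear classification with random classification noise. arXiv:2502.11413.
12. O. Bousquet, D. Kane, S. Moran. The optimal approximation factor in density estimation. COLT, 2019.
13. P. Gopalan, A. Kalai, O. Reingold, V. Sharan, U. Wieder. Omnipredictors. ITCS, 2022.
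14. V. Gupta, C. Jung, G. Noarov, M. Pai, A. Roth. Online multivalid learning: Means, moments, and prediction intervals. ITCS, 2022.
15. J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. J. Math. Econ., 1987.
16. A. Cohen, W. Dahmen, R. DeVore. Compressed sensing and best $k$-term approximation. J. AMS, 2009.
17. G. Pisier. Martingales with values in uniformly convex spaces. Israel J. Math., 1975.
18. A. Schild, S. Rao, N. Srivastava. Localization of electrical flows. SODA, 2018.
19. O. Gurel-Gurevich, A. Nachmias, S. Sachdeva. A tight bound on localization of electrical flows. Preprint, 2026 (cited from memory; no result of it is used).
20. K. Ball, E. Carlen, E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. Invent. Math., 1994.
21. G. Margulis. Explicit constructions of graphs without short cycles and low density codes. Combinatorica, 1982.
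22. S. Shalev-Shwartz, S. Ben-David. Understanding Machine Learning. Cambridge University Press, 2014.

## A Proofs

### A.1 Proof of Proposition 1

**(a)** Take $\eta,\eta',j,k$ attaining $\theta$. They form a cycle of length two. Its right-hand sum in (1) is $\theta$. Its left-hand sum is
$$(1-\eta_k)+(1-\eta'_j)\ge\eta_j+\eta'_k=2-\theta.$$
Thus $\alpha\ge2/\theta-1$.

In a cycle of length $m\ge2$, the left-hand sum is at most $m$. Any two consecutive terms of the right-hand sum add to at least $\theta$, so that sum is at least $m\theta/2$. Cycles of length one satisfy (1) for every $\alpha\ge1$, and $\theta\le1$. Hence $\alpha\le2/\theta$.

Finally, every compatible pair satisfies
$$\operatorname{dist}_1(p,C_j)\le2(1-\eta_j).\tag{5}$$
The triangle inequality gives $\gamma(\mathcal C)\le2\theta$. If two sets intersect, then $\theta=0$.

**(b)** Every kernel vector has coordinate sum zero. Normalize one so that $\|v\|_1=2$. Its positive and negative parts $v^+,v^-$ are distributions with the same image under $T^\top$. If $v_j\ge0\ge v_k$, they form a two-cycle with ratio $2/(2-|v_j|-|v_k|)$. Hence $\alpha\ge\nu$.

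Conversely, let $\eta,\eta'$ have the same image. Put $v=\eta-\eta'$ and $s=\|v\|_1/2\le1$. Their common part has mass $1-s$, so for $j\ne k$,
$$\eta_j+\eta'_k\le1-s+v_j^++v_k^-.$$
If $v_j\ge0\ge v_k$, the last two terms total at most $2s(1-1/\nu)$. Otherwise one of them vanishes, and they total at most $s$. Thus $\theta\ge\min\{1,2/\nu\}$, and (a) gives the upper bound.

A nontrivial kernel gives $\nu>1$. With a trivial kernel, all $\eta^i$ in a cycle coincide, so the two sums in (1) are equal. ∎

### A.2 Proof of Proposition 2

**(a)** Put $\alpha=\alpha(\mathcal C)$ and
$$G_{kj}(p)=\max\{(1-\eta_k)-\alpha(1-\eta_j):(\eta,p)\text{ compatible}\}.$$
This is the upper envelope of a polytope over $\mathcal P$. It is therefore the minimum of finitely many affine functions on $\mathcal P$. On the simplex, each can be written as $\langle\phi,p\rangle$, and each such $\phi$ satisfies (2). For $\Lambda$ large enough to contain all these vectors, $\Gamma_{kj}=G_{kj}$ on $\mathcal P$.

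Fix $p$, and give the arc $k\to j$ weight $G_{kj}(p)$. By (1), no directed cycle has positive weight. Let $\Psi_k(p)$ be the largest weight of a walk starting at $k$, allowing the empty walk. This is finite and satisfies $\Psi_k(p)\ge G_{kj}(p)+\Psi_j(p)$, which is (3).

**(b)** Write $g=\gamma(\mathcal C)\le2$ and $d_j(p)=\operatorname{dist}_1(p,C_j)$. For $k=j$, take $\phi=0$. For $k\ne j$, use the dual formula
$$d_j(p)=\max_{\|s\|_\infty\le1}\{\langle s,p\rangle-\sigma_j(s)\},\qquad\sigma_j(s)=\max_{c\in C_j}\langle s,c\rangle.$$
The vector $\phi=\mathbf1-(2/g)(s-\sigma_j(s)\mathbf1)$ has sup norm at most $1+4/g\le6/g$. By (5), it satisfies (2) with $\alpha=4/g$. Optimizing over $s$ gives
$$\Gamma_{kj}(p)\le1-\frac{2d_j(p)}g\le\frac{d_k(p)-d_j(p)}g,$$
because $d_j(p)+d_k(p)\ge g$. ∎

### A.3 Proof of Theorem 3

**(a)** Assume $u\le n$, since otherwise the bound is trivial. Each increment of $S_{ab}$ has absolute value at most $2\Lambda$, and $2\Lambda\kappa\le1$.

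Let $W_t=\sum_{a,b}e^{\kappa S_{ab}}$ after step $t$. Since $p(x_t)\in\mathcal P$, the saddle-point property gives
$$\sum_{k,j}w_{kj}\langle\phi^t_{kj},p(x_t)-\hat p_t\rangle\le0.$$
Using $e^z\le1+z+z^2$ for $|z|\le1$, we obtain
$$\mathbb E[W_t\mid\text{past},x_t]\le(1+4\kappa^2\Lambda^2)W_{t-1}.$$
We have $W_0=N^2$. By Markov's inequality, with probability at least $1-\delta/2$, the final values satisfy
$$\max_{a,b}S_{ab}\le u/\kappa+4n\kappa\Lambda^2=4\Lambda\sqrt{nu}.\tag{6}$$

Set $X_t^{ab}=\langle\phi^t_{h_a(x_t),h_b(x_t)},e_{\bar y_t}\rangle\in[-\Lambda,\Lambda]$. Apply (2) at $(\eta(x_t),p(x_t))$ and average over $x_t$. This gives
$$\mathbb E[X^{ab}_t\mid\text{past}]\ge R(h_a)-\alpha R(h_b).$$
By the Hoeffding–Azuma inequality and a union bound, with probability at least $1-\delta/2$, all pairs satisfy
$$n\bigl(R(h_a)-\alpha R(h_b)\bigr)\le\sum_tX_t^{ab}+\Lambda\sqrt{2nu}.\tag{7}$$

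Whenever $w_{kj}>0$, the saddle-point property also gives $\langle\phi^t_{kj},\hat p_t\rangle=\Gamma_{kj}(\hat p_t)$. Every label pair realized by two candidates has positive weight. Hence, by (3),
$$\sum_tX_t^{ab}\le S_{ab}+\sum_t\Psi_{h_a(x_t)}(\hat p_t)-\sum_t\Psi_{h_b(x_t)}(\hat p_t).$$
Let $h_a=\hat h$, and let $h_b$ be the best candidate. The difference of scores is then nonpositive. Combining (6) and (7) proves the claim, since $4+\sqrt2<6$.

**(b)** Choose a confusion cycle that violates (1) at $\alpha'$. Let $m\le K$ be its length and $p$ its common label law. Let $x=(i,z)$ be uniform on $\mathbb Z_m\times[0,1)$, and define
$$h_a(i,z)=k_{a+i},\qquad a\in\mathbb Z_m.$$

In world $b\in\mathbb Z_m$, set $\eta(i,z)=\eta^{b+i}$, and choose the label mechanisms in the sets $C_y$ so that $p(i,z)=p$. All worlds give the same distribution of observations. In world $b$,
$$R(h_{b-1})=\frac1m\sum_i(1-\eta^i_{k_{i-1}}),\qquad R(h_b)=\frac1m\sum_i(1-\eta^i_{k_i}).$$
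Thus $R(h_{b-1})\ge\alpha'R^*+2c$ for a constant $c>0$. The rule selects some $h_a$ with probability at least $1/m$, and this selection fails in world $a+1$.

To make $y$ deterministic, split $[0,1)$ into $J$ equal intervals. For each $i$ and each interval, draw one class independently from $\eta^{a+1+i}$, and keep that class's label mechanism. Averaged over these draws, the law of the sample changes by at most $n^2/J$ in total variation, since it is unchanged unless a cell repeats. All $m$ risks converge in probability to their former values as $J\to\infty$. For large $J$, some fixed labeling therefore gives the stated bound. ∎

### A.4 Proofs of Corollaries 4 and 5

The model $(T,\epsilon)$ has separation at least $\gamma-2\epsilon$. Apply Proposition 2(b) and Theorem 3(a). If $\epsilon\ge\gamma/2$, the midpoint of the two closest rows belongs to both of their sets. Proposition 1 and Theorem 3(b) then exclude every finite factor.

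For Corollary 5, retain one representative of each labeling that $\mathcal H$ induces on the first $n$ instances. Natarajan's lemma [22] bounds their number by $(nK^2)^d$.

Fix a near-optimal $h^*\in\mathcal H$. The sets $\{h\ne h^*\}$ obey the same growth bound. By the $\varepsilon$-net theorem, with probability $1-\delta/2$ the representative of $h^*$ differs from it on mass $O((d\ln(nK)+\ln(1/\delta))/n)$. Apply Theorem 3(a) to the representatives, using the other $n$ examples. ∎

### A.5 Proof of Proposition 6

Every classifier satisfies
$$D_{\min}R(h)\le\mathbb E[\ell_{h(x)}(\bar y)-\ell_y(\bar y)]\le D_{\max}R(h).$$
The subtracted term does not depend on $h$. If $D_{\min}>0$, the factor is therefore at most $D_{\max}/D_{\min}$.

For equality, use two instances that realize $D_{\min}$ and $D_{\max}$. Give them masses proportional to $D_{\max}$ and $D_{\min}$, respectively. Take one candidate that makes only the first mistake, and another that makes only the second. Their losses are equal, and their errors have ratio $D_{\max}/D_{\min}$.

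If $D_{\min}\le0$, there is a single instance on which an incorrect constant classifier has no greater loss than the correct one. The factor is then infinite. ∎

### A.6 Proof of Theorem 7

**(a)** Write $\alpha=\alpha(T)$. We first show that
$$T^\top v=T_j-T_k,\quad j\ne k\quad\Longrightarrow\quad\|v\|_1\ge2/\alpha.\tag{8}$$
Put $s=\|v\|_1$. The coordinates of $v$ sum to zero. Thus $(e_j+v^-)/(1+s/2)$ and $(e_k+v^+)/(1+s/2)$ are distributions with the same image. It follows that $\theta\le s/(1+s/2)$. Proposition 1(a) gives $\alpha\ge2/s$, proving (8).

Let $r=1+1/\ln K\in(1,2]$ and $F(v)=\frac12\|v\|_r^2$. We use the standard strong convexity inequality [20]
$$F(v')-F(v)-\langle\nabla F(v),v'-v\rangle\ge\tfrac{r-1}2\|v'-v\|_r^2.\tag{9}$$

Let $v_k$ minimize $F$ subject to $T^\top v=T_k$. Since $e_k$ is feasible, $\|v_k\|_r\le1$. Optimality gives $\nabla F(v_k)=Tq_k$ for some $q_k\in\mathbb R^M$. Define
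$$\ell_k=F(v_k)\mathbf1-q_k.$$
We have $\langle q_k,T_y\rangle=\langle\nabla F(v_k),v_y\rangle$ and $\langle\nabla F(v),v\rangle=2F(v)$. Therefore
$$\langle\ell_k-\ell_y,T_y\rangle=F(v_y)+F(v_k)-\langle\nabla F(v_k),v_y\rangle.$$

This is at most $2$, because $\nabla F(v_k)$ has dual norm $\|v_k\|_r\le1$. It also equals the left side of (9) with $v=v_k$ and $v'=v_y$. Using (8) and $\|v\|_r\ge\|v\|_1/e$, we see that for $k\ne y$ it is at least $2/(e^2\alpha^2\ln K)$. Proposition 6 proves (a).

**(b)** Take a complete binary tree of depth $m$. For a node $w$, let $U_w$ be the uniform distribution on the leaves below it. For each internal node $w$, with children $w0,w1$, take the points
$$U_w+\frac iA(U_{w1}-U_w),\qquad i=-A,\dots,A.$$
This segment has midpoint $U_w$ and endpoints $U_{w0},U_{w1}$. Let $V$ be the set of all these points. Then $|V|=1+2A(2^m-1)$.

Distinct points of $V$ have $L_1$ distance at least $1/A$. This is immediate within one segment. Otherwise, assign each point other than the root distribution to the unique segment on which it has $i\ne0$. Consider the point whose segment belongs to the deeper node $w$, breaking ties arbitrarily. It gives the two subtrees of $w$ masses that differ by at least $1/A$. The other point gives them equal masses.

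Let $B$ have the points of $V$ as rows, padded with zero columns to make it square. Set
$$T=\begin{pmatrix}0&B\\B&0\end{pmatrix}.$$
This matrix is complementary, with $K\le4A2^m$ and $\gamma\ge1/A$. Hence $\alpha(T)\le4A$.

Within one block, start at the root distribution and run simple random walk on its segment until an endpoint is reached. Continue on the segment centered there, and stop at a leaf. Let $Z_t$ be the current class and $\sigma$ the stopping time. Then $T_{Z_t}$ is a martingale, consecutive classes differ, and $\mathbb E\sigma=A^2m$.

For any loss, put $H(z)=\langle\ell_z,T_z\rangle$. Before stopping, the martingale property gives
$$\mathbb E[H(Z_t)-H(Z_{t+1})\mid\text{past}]=\mathbb E[\langle\ell_{Z_t}-\ell_{Z_{t+1}},T_{Z_{t+1}}\rangle\mid\text{past}]\ge D_{\min}.$$
By optional stopping,
$$A^2m\,D_{\min}\le H(Z_0)-\mathbb EH(Z_\sigma)=\mathbb E\langle\ell_{Z_0}-\ell_{Z_\sigma},T_{Z_\sigma}\rangle\le D_{\max}.$$
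Proposition 6 completes the proof. ∎

### A.7 Proof of Theorem 8

**(a)** Write $\|\cdot\|$ for the norm defining $\gamma$ and $\epsilon$. Suppose that no loss has $D_{\min}>0$. We show that $\gamma\le(4+8\ln K)\epsilon$.

*Step 1: a stationary chain.* The strict system
$$\langle\ell_j-\ell_k,c\rangle>0\qquad(j\ne k,\ c\in C_k)$$
is infeasible. By Gordan's alternative and convexity, there are weights $f_{kj}\ge0$ of total mass one, with $f_{kk}=0$, and points $c_{kj}\in C_k$, such that
$$\sum_jf_{kj}c_{kj}=\sum_jf_{jk}c_{jk}\quad\text{for every }k.\tag{10}$$
Summing coordinates shows that $f$ is a circulation. Let $(Z_t)_{t\in\mathbb Z}$ be the stationary Markov chain with $\Pr(Z_0=k,Z_1=j)=f_{kj}$. Consecutive states always differ.

For states of positive probability, define
$$m_k=\mathbb E[c_{Z_0Z_1}\mid Z_0=k]\in C_k,\qquad\xi_t=c_{Z_tZ_{t+1}}-m_{Z_t}.$$
Then $\|\xi_t\|\le2\epsilon$ and $\mathbb E[\xi_t\mid Z_t]=0$. Equation (10) says that
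$$m_{Z_{t+1}}=\mathbb E[m_{Z_t}+\xi_t\mid Z_{t+1}].$$
Write $\nabla X=\mathbb E[X\mid Z_1]-\mathbb E[X\mid Z_0]$. Iterating with the Markov property gives, for every $L\ge1$,
$$m_{Z_1}-m_{Z_0}=\mathbb E[\xi_0\mid Z_1]+\nabla m_{Z_{-L}}+\sum_{s=-L}^{-1}\nabla\xi_s.\tag{11}$$

*Step 2: an information budget.* For $t\ge0$, let
$$J_t=I(Z_0;Z_t)-I(Z_0;Z_{t+1}),$$
where $I$ is mutual information in nats. Data processing gives $J_t\ge0$, and telescoping gives $\sum_tJ_t\le\ln K$.

Let $X$ depend only on states up to a time $b\le0$, and put $a(w)=\mathbb E[X\mid Z_b=w]$. We claim that
$$\mathbb E\|\nabla X\|\le\sqrt{2J_{-b}}\,\bigl(\mathbb E\|a(Z_b)\|^2\bigr)^{1/2}.\tag{12}$$
Let $\mu_w$ be the law of $(Z_0,Z_1)$ given $Z_b=w$, and define
$$\mu'_w(z,z')=\Pr(Z_1=z'\mid Z_b=w)\Pr(Z_0=z\mid Z_1=z').$$
By the Markov property,
$$\nabla X=\sum_wa(w)\bigl(\Pr(Z_b=w\mid Z_1)-\Pr(Z_b=w\mid Z_0)\bigr).$$
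The triangle inequality and Bayes' rule now give
$$\mathbb E\|\nabla X\|\le\mathbb E\bigl[\|a(Z_b)\|\,\|\mu_{Z_b}-\mu'_{Z_b}\|_1\bigr].$$
Moreover, $\mathbb E\,\mathrm{KL}(\mu_{Z_b}\Vert\mu'_{Z_b})=I(Z_b;Z_0\mid Z_1)=J_{-b}$. Pinsker's inequality and Cauchy–Schwarz prove (12).

*Step 3: the increments.* Take $X=\xi_s$ and $s+1\le b\le0$. Let $\rho_w$ be the law of $(Z_s,Z_{s+1})$ given $Z_b=w$, and define
$$\rho'_w(k,j)=\Pr(Z_s=k\mid Z_b=w)\Pr(Z_{s+1}=j\mid Z_s=k).$$
The vector $\xi_s$ has mean zero under $\rho'_w$. Hence $\|a(w)\|\le2\epsilon\|\rho_w-\rho'_w\|_1$. Also,
$$\mathbb E\,\mathrm{KL}(\rho_{Z_b}\Vert\rho'_{Z_b})=I(Z_{s+1};Z_b\mid Z_s)=J_{b-s-1}.$$
Pinsker's inequality and (12) yield
$$\mathbb E\|\nabla\xi_s\|\le4\epsilon\sqrt{J_{-b}J_{b-s-1}}.$$

Put $r=-s-1$ and choose $b=-\lfloor r/2\rfloor$. Summing over $s<0$ gives
$$\sum_{s<0}\mathbb E\|\nabla\xi_s\|\le2\epsilon\sum_{r\ge0}\bigl(J_{\lfloor r/2\rfloor}+J_{\lceil r/2\rceil}\bigr)\le8\epsilon\ln K.$$
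Since $J_L\to0$, inequality (12) with $b=-L$ shows that $\mathbb E\|\nabla m_{Z_{-L}}\|\to0$. Taking norms in (11) and letting $L\to\infty$, we conclude that
$$\gamma-2\epsilon\le\mathbb E\|m_{Z_1}-m_{Z_0}\|\le2\epsilon+8\epsilon\ln K.$$
This proves (a).

**(b)** *Step 1: well-separated currents.* For a large prime $q$, let $(V,E)$ be the Cayley graph of $SL_2(\mathbb F_q)$ with generators
$$\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad\begin{pmatrix}1&0\\2&1\end{pmatrix}$$
and their inverses. This graph is connected and $4$-regular, and has girth $g=\Omega(\log|V|)$ [21]. It is edge-transitive, because conjugation by the coordinate swap exchanges the two generators.

Orient the edges. Let $B\in\mathbb R^{E\times V}$ be the incidence matrix, and let $Q=B^\top B$ be the Laplacian. Define $m_z=BQ^+e_z$, where $Q^+$ is the pseudoinverse. Then $m_z-m_{z'}$ is the unit electrical current from $z$ to $z'$.

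The effective resistances of the edges sum to $\operatorname{tr}(BQ^+B^\top)=|V|-1$. By edge-transitivity, each is less than $1/2$. By symmetry of $Q^+$, the current on an edge $e$ equals the potential difference between $z$ and $z'$ when a unit current is sent across $e$. The maximum principle bounds its magnitude by the effective resistance of $e$, hence by $1/2$.

Electrical current is acyclic, so it decomposes into directed paths of total weight one. At most one path between $z$ and $z'$ has length less than $g/2$, and that path has weight at most $1/2$. Consequently,
$$\|m_z-m_{z'}\|_1\ge g/4\qquad(z\ne z').\tag{13}$$

*Step 2: an obstruction to linear decoding.* For adjacent vertices, let $\chi_{zz'}$ be the signed indicator of the edge directed from $z$ to $z'$. Put $v_{zz'}=m_z-\frac12\chi_{zz'}$. Since $BQ^+Q=B$,
$$\sum_{z'\sim z}(v_{zz'}-v_{z'z})=BQ^+Qe_z-Be_z=0.\tag{14}$$

Use $K=5|V|$ classes: the vertices, together with $4|V|=2|E|$ extra classes. Map $v\in\mathbb R^E$ to the vector $\iota(v)$ that vanishes on the vertex columns and equals
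$$\frac{\mathbf1}{4|V|}+\zeta(v,-v)$$
on the extra columns. Choose $\zeta>0$ small enough that all points used below lie in the simplex.

Set $T_z=\iota(m_z)$. Give the extra classes distinct point-mass rows, using a fixed-point-free permutation of the extra columns. The matrix is complementary. For small $\zeta$, (13) gives $\gamma\ge\zeta g/2$. The points $c_{zz'}=\iota(v_{zz'})$ lie at distance $\zeta$ from $T_z$.

By (14), every loss satisfies
$$\sum_z\sum_{z'\sim z}\langle\ell_{z'}-\ell_z,c_{zz'}\rangle=0.$$
Some term is therefore nonpositive. If the true row of class $z$ is the corresponding $c_{zz'}$, the loss fails to prefer the correct constant classifier $z$ to the incorrect one $z'$.

Finally, replace $T$ by $(1-t)T+tU$, where $U$ is the uniform complementary matrix. For all sufficiently small $t>0$, this matrix is invertible, since its determinant is a polynomial in $t$ that is nonzero at $t=1$. Its off-diagonal entries are positive and its separation is at least $\zeta g/4$. Each $c_{zz'}$ remains within $2\zeta\le8\gamma/g$ of row $z$. Since $g=\Omega(\log K)$, part (b) follows. ∎

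### A.8 Calculation for the Circular Matrix

The columns of $T$ span the functions $1,\cos\omega_y,\sin\omega_y$. Given $j\ne k$, let $\omega$ be the midpoint of the shorter arc between them. A multiple $\phi$ of $\sin(\omega_y-\omega)$ satisfies
$$\phi_j=1,\qquad\phi_k=-1,\qquad\|\phi\|_\infty\le1/\sin(\pi/K).$$
Every kernel vector is orthogonal to $\phi$. This gives $\nu\le1+1/\sin(\pi/K)$.

For adjacent $j,k$, the condition $K\equiv2\pmod4$ provides antipodal classes $a,b$ with
$$T_j-T_k=\sin(\pi/K)(T_a-T_b).$$
This relation attains the bound. Since $\nu\ge2$, Proposition 1(b) gives $\alpha(T)=\nu$.

Averaging a loss over the symmetries of the polygon cannot decrease $D_{\min}$ or increase $D_{\max}$. For an averaged loss, $\langle\ell_k-\ell_y,T_y\rangle$ is a fixed multiple of $1-\cos(\omega_k-\omega_y)$. Proposition 6 therefore gives
$$\lambda(T)=\frac2{1-\cos(2\pi/K)}=\frac1{\sin^2(\pi/K)}.$$

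For $K=10$, this exceeds $0.52/0.05$. Use the two instances of Appendix A.5 with masses $0.52$ and $0.05$, and put the remaining mass on an instance that both candidates classify correctly. If $D_{\min}\le0$, let the second candidate be correct everywhere instead. This gives the numerical example in Section 4. ∎
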